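# A Cube Law for KL-Robust Offline Reinforcement Learning with Exact State Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for distributionally robust offline tabular RL require more samples than there are states. We ask how far state aggregation can relax this requirement when rewards and transitions are perturbed in Kullback–Leibler (KL) balls. The learner knows a partition of the $S$ states into a fixed number of blocks of comparable size. The robust rewards and optimal robust action values are constant on each block, and the data cover the states uniformly. Without robustness, these assumptions give regret $O(n^{-1/2})$ from $n$ samples, whatever $S$ is. With any fixed positive radius and fixed discount, we show that $n=S^{1-\tau}$ samples give minimax regret of order $\tau^3$, up to powers of $\log(1/\tau)$, for fixed $\tau\le1/2$ and all sufficiently large $S$. The proof determines, up to logarithms, the polynomial degree needed to separate distributions whose KL-robust values differ by $\varepsilon$. This degree is $\varepsilon^{-1/3}$.

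## 1 Introduction

Distributionally robust offline reinforcement learning (RL) uses logged data to find a policy that still performs well after the environment shifts. Zhou et al. (2021) formulated the tabular problem with KL balls around the rewards and transitions. With $S$ states and $n$ samples, they proved regret $\widetilde O(S/\sqrt n)$, with an instance-dependent constant. Yang et al. (2022), Shi and Chi (2024) and Wang et al. (2026) made the constants explicit and improved the bounds. The best sample sizes are now linear in $S$, with lower bounds of the same order in $S$.

Linear dependence is prohibitive in large problems. The last experiment of Zhou et al., on a collection of American options, has more than $10^{17}$ states. They aggregate states to save computation, and leave guarantees beyond the tabular case open. Tabular lower bounds do not say whether a good aggregation can also save data.

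In standard RL it can. If the optimal action values are constant on blocks, they solve the Bellman equation obtained by pooling each block (Li et al., 2006). Under uniform coverage, pooling therefore gives regret $O(n^{-1/2})$ independently of $S$; see also Xie and Jiang (2021). The known barriers for value function approximation (Foster et al., 2022; Jia et al., 2024) rely on weaker coverage.

The pooling argument uses linearity in the transition law, which the robust Bellman operator lacks. For total variation balls, Panaganti et al. (2022) obtain a bound free of $S$ by assuming, in addition to completeness, that the dual variables lie in a small known class. We study what can be achieved for KL balls from the aggregation alone.

### 1.1 Our Contributions

First, we determine the minimax regret under exact aggregation (Assumptions 1–3 below). For fixed radius and discount, fixed $\tau\le 1/2$, and $n=S^{1-\tau}$ with $S$ large, it lies between

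$$
\frac{c\,\tau^3}{\log(1/\tau)}\qquad\text{and}\qquad C\,\tau^3\log^9(1/\tau).
$$

Equivalently, a fixed small regret $\varepsilon$ costs $S^{1-\widetilde\Theta(\varepsilon^{1/3})}$ samples as $S\to\infty$.

Second, we solve the identification problem behind this rate. Suppose we see $k$ successors of each of infinitely many states that share a robust value. Then that value is determined to worst-case accuracy $\widetilde\Theta(k^{-3})$. By comparison, the plug-in estimate at a single state needs, in the worst case, a sample size exponential in the inverse accuracy (Li, 2026).

Additionally, we show how the number of successors matters when reward laws are constant on blocks. With two successors, consistent learning begins at $n\approx\sqrt S$. With three, it needs $S^{1-o(1)}$ samples even when no transition is rare.

Several of our tools are classical.

- Repeated successors are the double samples of Baird (1995).
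- Matching moments to defeat collision statistics follows Raskhodnikova et al. (2009). Estimating moments across a population follows Tian et al. (2017).
- Sign representation by polynomials goes back to Minsky and Papert (1969). We use Newman's (1964) rational functions in the manner of Beigel et al. (1995).

To our knowledge, the rates are new, as are the two constructions that give the exponent $1/3$.

## 2 A Formulation of Robust Offline Policy Learning with State Aggregation

### 2.1 Distributionally Robust Offline Policy Learning

We use the model of Zhou et al. (2021). It has a state space $\mathcal S$ of size $S$, a finite action space $\mathcal A$, a discount $\gamma\in(0,1)$, transition laws $p_{s,a}$ and random rewards $r(s,a)$. Fix a radius $\delta>0$. For a bounded variable $X$ with law $P$, let

$$
\rho(X)=\inf\{\mathbb E_{P'}X:\ \mathrm{KL}(P'\|P)\le\delta\}.
$$

Let $\mathcal P_d$ be the probability simplex in $\mathbb R^d$. We write $\rho(u;p)$ when $X$ equals $u_i$ with probability $p_i$.

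The robust reward is $R(s,a)=\rho(r(s,a))$. The optimal robust values satisfy (Iyengar, 2005)

$$
Q^*(s,a)=R(s,a)+\gamma\rho(V^*;p_{s,a}),\qquad V^*(s)=\max_aQ^*(s,a).
$$

The robust value $V^\pi$ of a deterministic policy solves the same equations with $a=\pi(s)$. Its regret is $\mathrm{Reg}(\pi)=\|V^*-V^\pi\|_\infty$.

**Assumption 1.** Rewards lie in $[0,1]$ and have densities.

**Assumption 2.** The data $(s_i,a_i,r_i,s_i')_{i\le n}$ are i.i.d. The state $s_i$ is uniform. The action comes from a known policy that gives every action probability at least $\eta$. Given $(s_i,a_i)$, the reward and next state are drawn independently from their nominal laws.

### 2.2 Exact State Aggregation

**Assumption 3.** The learner knows a map $\phi:\mathcal S\to\{1,\dots,m\}$ whose blocks each contain at least $S/(2m)$ states. Both $R(s,a)$ and $Q^*(s,a)$ depend on $s$ only through $\phi(s)$.

States in one block may have different transition laws. Throughout, we fix $m\ge5$, $|\mathcal A|\ge2$ and $0<\eta\le1/|\mathcal A|$, and take $S\ge m$. The constants $c$ and $C$ depend only on $\delta$.

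**Definition 1.** The minimax regret is $\mathfrak R(n,S)=\inf\sup\mathbb E\,\mathrm{Reg}(\widehat\pi)$. The infimum is over possibly randomized learners, and the supremum is over instances satisfying Assumptions 1–3.

We address two questions.

**Q1.** How accurately do $k$ samples per state determine the common robust value of a block?

**Q2.** How does $\mathfrak R(n,S)$ behave when $n$ is a power of $S$ below one?

## 3 Policy Learning under Exact Aggregation

### 3.1 Strong Duality

KL duality (Hu and Hong, 2013, Theorem 1) states that

$$
\rho(X)=\sup_{\lambda>0}g(\lambda),\qquad g(\lambda)=-\frac{\log\mathbb Ee^{-\lambda X}+\delta}{\lambda}.\tag{1}
$$

The functional $\rho$ is monotone, commutes with adding constants, and is positively homogeneous.

For $X\in[0,1]$, the function $g(\lambda)+\delta/\lambda$ is nonincreasing and takes values in $[0,1]$. Rounding $\delta/\lambda$ up to a multiple of $\varepsilon$ therefore gives

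$$
\rho(X)-\varepsilon\le\max_{1\le j\le1+1/\varepsilon}g(\lambda_j)\le\rho(X),\qquad\lambda_j=\frac{\delta}{j\varepsilon}.\tag{2}
$$

In particular, $\rho(u;p)$ is jointly continuous on $[0,1]^d\times\mathcal P_d$.

### 3.2 Robust Evaluation from Repeated Visits

A *prior* is a finitely supported probability measure $\mu$ on $\mathcal P_d$. If we draw $p\sim\mu$ and then take $k$ independent samples from $p$, their joint law is

$$
M_k(\mu)=\int p^{\otimes k}\,d\mu(p).
$$

Since $\sum_i p_i=1$, this tensor determines the $\mu$-average of every polynomial of degree at most $k$.

**Definition 2.** Priors $\mu_-,\mu_+$ form a *$k$-ambiguous pair with gap $\Delta\ge0$* if $M_k(\mu_-)=M_k(\mu_+)$ and, for some $u\in[0,1]^d$ and some $v$,

$$
\rho(u;p)\le v\ \text{ on }\operatorname{supp}\mu_-,\qquad\rho(u;p)\ge v+\Delta\ \text{ on }\operatorname{supp}\mu_+.
$$

The pair is *exact* if both inequalities are equalities. Let $\Gamma_k$ be the supremum of the gaps of $k$-ambiguous pairs, over all dimensions $d$.

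### 3.3 Policy Learning via Moment-Constrained Value Iteration

For a tensor $M$ and a tolerance $\xi$, define

$$
\widehat\rho(u;M)=\sup\Big\{\min_{p\in\operatorname{supp}\mu}\rho(u;p):\ \|M_k(\mu)-M\|_\infty\le\xi\Big\}.\tag{3}
$$

**Algorithm 1** (input: the data, $\phi$, $k$, $\xi$).

1. For each block $b$ and action $a$, let $U_{b,a}$ be the set of states in $b$ at which $a$ was sampled at least $k$ times. Keep the first $k$ samples of each such pair.
2. Let $\widehat M_{b,a}$ be the empirical law, over $U_{b,a}$, of the $k$-tuple of next blocks. Define $\widehat N_{b,a}$ likewise from the rewards, rounded down to the grid $u^{\rm grid}=(0,k^{-3},2k^{-3},\dots,1)$.
3. Solve
$$
\widehat Q(b,a)=\widehat\rho(u^{\rm grid};\widehat N_{b,a})+\gamma\,\widehat\rho\big(\max_{a'}\widehat Q(\cdot,a');\widehat M_{b,a}\big).
$$
4. Output a greedy policy for $\widehat Q$. If some $U_{b,a}$ or some constraint set in (3) is empty, output any policy.

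The map $u\mapsto\widehat\rho(u;M)$ is monotone and commutes with adding constants. Step 3 is therefore the fixed-point equation of a $\gamma$-contraction. We do not claim that (3) can be computed efficiently.

### 3.4 Theoretical Guarantees

The first theorem answers Q1.

**Theorem 1.** For every $\delta>0$ and $k\ge2$,

$$
\frac{c}{k^3\log k}\le\Gamma_k\le\frac{C\log^9k}{k^3}.
$$

The lower bound is achieved by an exact pair with $d=3$.

The exponent comes from two ways of testing, by the sign of a polynomial in $p$, whether the supremum in (1) exceeds a threshold by $\varepsilon$. Dual variables above $\Lambda$ can be checked one at a time on the grid (2), at degree about $1/(\varepsilon\Lambda)$. Dual variables below $\Lambda$ can be eliminated all at once by a discriminant, at degree about $\sqrt\Lambda$. The two costs meet at $\Lambda=\varepsilon^{-2/3}$, and the lower-bound example has its dual variable at this scale.

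The second theorem answers Q2.

**Theorem 2.** Let $0<\tau\le1/2$.

(a) If $n\le S^{1-\tau}$, then
$$
\mathfrak R(n,S)\ge\frac{c\,\gamma}{1-\gamma}\cdot\frac{\tau^3}{\log(1/\tau)}.
$$
This holds even if every state–action pair has at most three successors, and the reward laws and the robust action values of every policy are constant on blocks.

(b) There is $S_0=S_0(\tau,\delta,m,|\mathcal A|,\eta)$ with the following property. If $S\ge S_0$ and $n\ge S^{1-\tau}$, then under Assumptions 1–3, Algorithm 1 with $k=\lfloor1/(2\tau)\rfloor$ and $\xi=S^{-1/8}$ satisfies
$$
\mathbb E\,\mathrm{Reg}(\widehat\pi)\le\frac{C\,\tau^3\log^9(1/\tau)}{(1-\gamma)^3}.
$$

The proofs are in the supplementary material.

## 4 Examples: Two and Three Successors

The gambler's problem and the single-option problem of Zhou et al. have at most two successors per state–action pair. A collection of options has more. This distinction changes the worst-case cost of learning.

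**Theorem 3.** Restrict Definition 1 to instances whose reward laws are constant on blocks.

(a) Suppose also that each pair has at most two successors. The minimax regret is at least a positive constant, depending only on $\delta$ and $\gamma$, when $n\le\sqrt S$. It tends to zero when $S\to\infty$ and $n/\sqrt S\to\infty$.

(b) There is $p_\wedge=p_\wedge(\delta)>0$ for which the following holds. Suppose instead that each pair has at most three successors, all of probability at least $p_\wedge$. For every $\tau\in(0,1/2]$, the minimax regret is at least a positive constant, depending only on $\tau$, $\delta$ and $\gamma$, when $n\le S^{1-\tau}$.

## 5 Conclusion

Under KL robustness, an exact aggregation lowers the exponent of $S$ in the sample complexity by only $\widetilde\Theta(\varepsilon^{1/3})$. Our upper bound is asymptotic, since we do not estimate $S_0$. The logarithmic factors and the dependence on $\gamma$ are not matched. If only $Q^*$ is constant on blocks, the lower bound still holds, but we do not know whether it remains sharp.

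# Supplementary Material

## 6 Technical Lemmas

**Lemma 1.** Let $f$ be a real polynomial of degree at most $N$, and let $I\subset I'$ be compact intervals. Then

$$
\max_{I'}|f|\le\Big(\frac{4|I'|}{|I|}\Big)^N\max_I|f|,\qquad\max_I|f|\le\frac{(N+1)^2}{|I|}\int_I|f|.
$$

The first bound is a form of Remez's inequality (Borwein and Erdélyi, 1995, §5.1). The second follows by expanding $f$ in the Legendre polynomials of $I$, which are bounded by one.

**Lemma 2** (after Newman). For $\theta\in(0,1/2]$ and $W\ge2$, there is a rational function $\chi:\mathbb R\to[0,1]$, with positive denominator and degree $O(\log(1/\theta)\log W)$, such that $\chi\le1/W$ on $[-1,-\theta]$ and $\chi\ge1-1/W$ on $[\theta,1]$.

*Proof.* Put

$$
A(x)=\prod_{i=0}^{\lceil\log_2(1/\theta)\rceil}(x+2^{-i})^{2\lceil\log W\rceil},\qquad\chi(x)=\frac{A(x)}{A(x)+A(-x)}.
$$

For $x\in[\theta,1]$, every ratio $|x-2^{-i}|/(x+2^{-i})$ is at most $1$, and one of them is at most $1/3$. Hence $A(-x)\le A(x)/W$. ∎

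**Lemma 3.** Suppose there is an exact $k$-ambiguous pair with gap $\Delta$, where $k\ge1$ and $d\le m-1$. Then for $n\le S^{1-1/(k+1)}$,

$$
\mathfrak R(n,S)\ge\frac{3\gamma\Delta}{16(1-\gamma)}.
$$

*Proof.* Take blocks of nearly equal size and the uniform behavior policy. Put $u_b=0$ for $b>d$. All rewards in block $b$ are uniform on $[u_b/2,(u_b+1)/2]$. States outside block $m$ are absorbing. A state in block $m$ moves to fixed representatives of blocks $1,\dots,d$ according to $p_{s,a}\in\mathcal P_d$.

Under hypothesis $i\in\{1,2\}$, draw these vectors independently, from $\mu_+$ if $a=i$ and from $\mu_-$ otherwise. Let $r_0$ be the robust value of the uniform law on $[0,1/2]$. For $s$ in block $m$, the robust action value of every policy is

$$
r_0+\frac{\gamma}{1-\gamma}\Big(r_0+\tfrac12\rho(u;p_{s,a})\Big).
$$

By exactness, every realization satisfies Assumption 3. Choosing an action other than $i$ at a fixed state of block $m$ costs $\gamma\Delta/(2(1-\gamma))$.

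The design $(s_j,a_j)_{j\le n}$ has the same law under both hypotheses. Some pair appears more than $k$ times with probability at most

$$
\binom n{k+1}(S|\mathcal A|)^{-k}\le\frac1{(k+1)!\,|\mathcal A|^k}\le\frac14.
$$

Condition on any other design. After averaging over the priors, the observations at different pairs are independent. A pair in block $m$ that appears $j\le k$ times has successors with law $M_j(\mu_-)=M_j(\mu_+)$. The data therefore have the same conditional law under both hypotheses. So the average error probability is at least $3/8$. ∎

**Lemma 4.** Fix $d$, $k$ and $\theta>0$. There is $\xi_0>0$ such that, for all $u\in[0,1]^d$ and all priors with $\|M_k(\mu)-M_k(\mu')\|_\infty\le2\xi_0$,

$$
\min_{\operatorname{supp}\mu'}\rho(u;\cdot)\le\max_{\operatorname{supp}\mu}\rho(u;\cdot)+\Gamma_k+\theta.
$$

*Proof.* Otherwise, take counterexamples with $\xi_0\to0$. By Carathéodory's theorem, each prior can be replaced by one on at most $d^k+1$ of its atoms, with the same $M_k$. Pass to a subsequence along which $u$, the atoms and the weights converge. By continuity of $\rho$, the limit is a $k$-ambiguous pair with gap $\Gamma_k+\theta$, a contradiction. ∎

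## 7 Proof of Theorem 1

### 7.1 Lower Bound

**Construction.** Let $\Lambda=Kk^2\log k$, where $K=K(\delta)$ is large, and let $x_1=\min(\delta,1)/40$. For $x\in[0,x_1]$ and $\sigma\in[1,2]$, put

$$
u=(0,\ 1-1/\Lambda,\ 1),\qquad p(x,\sigma)=(e^{-\Lambda\sigma},\ x,\ 1-x-e^{-\Lambda\sigma}).
$$

Let $G(x,\sigma)=\Lambda\,(1-\rho(u;p(x,\sigma)))$. Substituting $\lambda=\Lambda t$ in (1) gives $G=\inf_{t>0}N(t)/t$, where

$$
N(t)=\delta+\log\big(1+x(e^t-1)+e^{-\Lambda\sigma}(e^{\Lambda t}-1)\big).
$$

The function $N$ is convex, since $N-\delta$ is a cumulant generating function. Define

$$
h(x,t)=\frac{\delta+\log(1+x(e^t-1))}{t}.
$$

For $0<t\le2$,

$$
\partial_th\le-\frac{\delta-txe^t}{t^2}\le-\frac\delta8.\tag{4}
$$

We claim that

$$
h(x,\sigma)\le G(x,\sigma)\le h(x,\sigma)+C\frac{\log\Lambda}{\Lambda}.\tag{5}
$$

For the upper bound, take $t=\sigma-(\log\Lambda)/\Lambda$. The last term inside the logarithm in $N$ is then at most $1/\Lambda$, and $h$ is Lipschitz in $t\in[1/2,2]$.

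For the lower bound, if $t\le\sigma$ then $N(t)/t\ge h(x,t)\ge h(x,\sigma)$. Also $N'(\sigma)\ge\Lambda/3\ge h(x,\sigma)$. Convexity then gives $N(t)\ge t\,h(x,\sigma)$ for $t\ge\sigma$. This proves (5).

The equation $h(x,\sigma)=\delta$ is solved by

$$
x=X(\sigma)=\frac{e^{\delta(\sigma-1)}-1}{e^\sigma-1}.
$$

Since $X(1)=0$ and $X'(1)>0$, there are $\sigma_1\in(0,1]$ and $c_0>0$, depending only on $\delta$, such that $X\le x_1$ and $X'\ge c_0$ on $[1,1+\sigma_1]$. Put $l=\sigma_1/(8(k+1))$ and define the compact sets

$$
L_\pm=\{p(x,\sigma):\ G(x,\sigma)=\delta\mp\delta l/16\}.
$$

For large $K$, the error in (5) is at most $\delta l/16$. By (4) and the intermediate value theorem, we obtain:

> (∗) For every $\sigma^*\in[1+l,\,1+\sigma_1-l]$, the set $\{p(X(\sigma^*),\sigma):|\sigma-\sigma^*|\le l\}$ meets both $L_-$ and $L_+$.

**No polynomial of degree $k$ separates the two sets.** Suppose $P$ has degree at most $k$, is positive on $L_-$, and is negative on $L_+$. Write

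$$
P(p(x,\sigma))=\sum_{j=0}^kP_j(x)e^{-\Lambda j\sigma},\qquad a_j=\max_{[0,1]}|P_j|,
$$

where each $P_j$ has degree at most $k$.

Consider the affine functions $\log a_j-\Lambda j\sigma$ with $a_j>0$. Their upper envelope has at most $k+1$ pieces. So one index $j$ is maximal throughout some interval $[\sigma_0-4l,\sigma_0+4l]\subset[1,1+\sigma_1]$. The slopes differ by at least $\Lambda$, and hence

$$
a_ie^{-\Lambda i\sigma}\le e^{-2\Lambda l}a_je^{-\Lambda j\sigma}\qquad(i\ne j,\ |\sigma-\sigma_0|\le2l).
$$

The interval $X([\sigma_0-l,\sigma_0+l])$ has length at least $2c_0l$. By Lemma 1, it contains a point $X(\sigma^*)$ with

$$
|P_j(X(\sigma^*))|\ge(c_0l/2)^ka_j.
$$

Since $2\Lambda l\ge K\sigma_1k(\log k)/6$, we have $(c_0l/2)^k>ke^{-2\Lambda l}$ for large $K$. The $j$th term therefore fixes the sign of $P$ on the whole set in (∗). This is a contradiction.

It follows that the compact convex hulls of $\{p^{\otimes k}:p\in L_-\}$ and $\{p^{\otimes k}:p\in L_+\}$ cannot be strictly separated, so they intersect. A common point gives an exact $k$-ambiguous pair. Its gap is $\delta l/(8\Lambda)\ge c/(k^3\log k)$. ∎

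### 7.2 Upper Bound

Fix $u\in[0,1]^d$ and $v\in[0,1]$. Let $\varepsilon$ be small enough in terms of $\delta$, and put

$$
\ell=\log(1/\varepsilon),\qquad\zeta=\delta\varepsilon,\qquad\Lambda=\varepsilon^{-2/3}.
$$

Implied constants depend only on $\delta$. A *test* is a ratio of polynomials in $p$ whose denominator is positive on $\mathcal P_d$. Its degree is the larger of the two degrees. We construct a test of degree $O(\varepsilon^{-1/3}\ell^3)$ that is positive where $\rho(u;p)\le v$ and negative where $\rho(u;p)\ge v+3\varepsilon$.

Define

$$
Z(\lambda)=e^\delta\sum_ip_ie^{\lambda(v-u_i)}.
$$

For $\lambda\ge0$ we have $Z(\lambda)\ge e^{\delta-\lambda}$, so $Z(\lambda)<1$ forces $\lambda>\delta$. By (1) and (2):

- If $\rho\le v$, then $Z\ge1$ on $[0,\infty)$.
- If $\rho\ge v+3\varepsilon$, then some grid point $\lambda_*\in[\delta,\delta/\varepsilon]$ has $Z(\lambda_*)\le e^{-2\varepsilon\lambda_*}\le1-\zeta$.

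**Step 1: large dual variables.** Let $\mathcal G$ consist of $\Lambda$ and the grid points $\lambda_j\ge\Lambda$. Then $|\mathcal G|\le1+\delta\varepsilon^{-1/3}$. Take $\chi$ from Lemma 2 with parameters $\zeta/8$ and $4|\mathcal G|$, and put

$$
T_{\rm hi}=\frac12-\sum_{\lambda\in\mathcal G}\chi\left(\frac{1-\zeta/4-Z(\lambda)}{1-\zeta/4+Z(\lambda)}\right).
$$

This test has degree $O(\varepsilon^{-1/3}\ell^2)$ and is always at most $1/2$. It is at least $1/4$ if $\rho\le v$. It is at most $-1/4$ if $\min_{\mathcal G}Z\le1-\zeta/2$.

**Step 2: a rational approximation for small dual variables.** Let $\beta=2\ell/\delta\ge1$ and

$$
Y(\lambda)=1+Z(\lambda)+e^{-\beta\lambda}+e^{\lambda-3\Lambda/2}=\sum_ia_ie^{\lambda w_i}.
$$

Here the $a_i\ge0$ are affine in $p$, and $|w_i|\le\beta$. The function $Y$ is convex and at least $1$. Put

$$
B=\sqrt{2\Lambda\beta},\qquad\kappa=2\sqrt\ell,\qquad z=\lambda\beta/B,\qquad\omega_i=Bw_i/\beta,\qquad t=e^{z/\kappa}.
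$$

Then $z\omega_i=\lambda w_i$, $|\omega_i|\le B$ and $dz/d\lambda\le1$. The range $|\lambda|\le2\Lambda$ corresponds to $|z|\le B$.

Let $J$ be the least even integer that is at least $4B\kappa$, so that $J=O(\varepsilon^{-1/3}\ell)$. Define the Laurent polynomials

$$
F_\omega(t)=\sum_{|j|\le J,\ j\text{ even}}e^{-(j/\kappa-\omega)^2/2}\,t^j,\qquad D(t)=\sum_{|j|\le J,\ j\text{ odd}}e^{-(j/\kappa)^2/2}\,t^j.
$$

Completing the square gives $F_\omega/D=e^{z\omega}\,\Theta_0(z+\omega)/\Theta_1(z)$, where

$$
\Theta_r(y)=\frac1{\kappa\sqrt{\pi/2}}\sum_{|j|\le J,\ j\equiv r\ (\mathrm{mod}\ 2)}e^{-(j/\kappa-y)^2/2}.
$$

By Poisson summation, the same sum without truncation equals

$$
1+2\sum_{\nu\ge1}(-1)^{r\nu}\varepsilon^{2\pi^2\nu^2}\cos(\pi\nu\kappa y).
$$

For $|y|\le2B$, the omitted terms have $|j/\kappa-y|\ge2B$. They and their derivatives contribute $O(e^{-B^2})$. Hence $|\Theta_r-1|+|\Theta_r'|\le\varepsilon^{10}$ on $[-2B,2B]$, and

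$$
\frac{F_\omega}{D}=e^{z\omega}(1+e_\omega(z)),\qquad|e_\omega|+|e_\omega'|\le\varepsilon^9\qquad(|z|,|\omega|\le B).\tag{6}
$$

Each term of $D$ is $e^{1/(2\kappa^2)}$ times the geometric mean of its two neighbors in $F_0$. Therefore

$$
D(t)\le2F_0(t)\qquad(t>0).\tag{7}
$$

Both (6) and (7) hold with slack, so they survive a sufficiently small relative perturbation of the coefficients of $D$. Now $t^JD(t)$ is $t$ times a polynomial in $t^2$ with nonzero constant term. Since squarefree polynomials are dense, we may assume that its $2J-1$ complex roots are distinct.

Let $F=\sum_ia_iF_{\omega_i}$ and $\Psi(\lambda)=F(t)/D(t)$. By (6),

$$
|\Psi-Y|\le\varepsilon^8Y,\qquad|\Psi'-Y'|\le\varepsilon^8Y\qquad(|\lambda|\le2\Lambda).\tag{8}
$$

For $\omega>0$, the ratio $F_\omega/F_0$ increases in $t>0$, because the ratio of the coefficients increases in $j$. For $\omega<0$ it decreases. Apply this to the last two terms of $Y$, using (6) at $z=\pm B$ and then (7). This gives

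$$
\Psi(\lambda)\ge e^{\Lambda/2}/4>3\qquad(|\lambda|\ge2\Lambda).\tag{9}
$$

**Step 3: counting real roots.** For $q\ge0$, let

$$
H_q(t)=t^J\big(F(t)-qD(t)\big).
$$

This polynomial has degree exactly $2J$ and positive constant term. Its coefficients are affine in $(p,q)$. It is positive for $t<0$, since there $F>0>D$. Its real roots therefore correspond to the solutions of $\Psi(\lambda)=q$.

Put $I_0=[0,1/2]$ and $I_1=[2-\zeta/5,\ 2-\zeta/10]$.

(i) *For $q\in I_0$, there are no real roots.* This follows from $Y\ge1$, (8) and (9).

(ii) *If $\rho\le v$ and $q\in I_1$, there are no real roots.* Indeed $Y\ge2$ everywhere, because $Z\ge1$ for $\lambda\ge0$ and $e^{-\beta\lambda}\ge1$ for $\lambda\le0$. Now use (8) and (9).

(iii) *If $Z(\lambda_\circ)\le1-\zeta/2$ for some $\lambda_\circ\in[0,\Lambda]$, and $q\in I_1$, there are exactly two real roots, both simple.*

To prove (iii), note that $\lambda_\circ\ge\delta$, so

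$$
Y(\lambda_\circ)\le2-\zeta/2+\varepsilon^2+e^{-\Lambda/2}\le2-2\zeta/5.
$$

Thus $\Psi(\lambda_\circ)<q$, and by (9) there is a solution on each side of $\lambda_\circ$. At any solution $\lambda$, (8) and (9) give $|\lambda|<2\Lambda$ and $2-3\zeta/10\le Y(\lambda)\le2$. By convexity, $Y'(\lambda)(\lambda-\lambda_\circ)\ge\zeta/10$. Hence $|Y'(\lambda)|\ge\zeta/(30\Lambda)>2\varepsilon^8$.

By (8), $\Psi'(\lambda)$ is nonzero and has the sign of $\lambda-\lambda_\circ$. All crossings on one side of $\lambda_\circ$ thus have the same direction, so there is only one on each side.

**Step 4: the discriminant test.** Let $\Phi_p(q)$ be the discriminant of $H_q$. It is a polynomial in $(p,q)$ of degree at most $4J-2$.

For each $p$, it is not identically zero in $q$. Indeed, $H_q/q\to-t^JD$ as $q\to\infty$. So $2J-1$ roots of $H_q$ have distinct finite limits, and the last root tends to infinity.

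A real polynomial with distinct roots and $r$ pairs of nonreal roots has discriminant of sign $(-1)^r$. Since $J$ is even, $\Phi_p(q)\ge0$ in cases (i) and (ii), and $\Phi_p(q)\le0$ in case (iii). Hence

$$
T_{\rm lo}(p)=\frac{\int_{I_1}\Phi_p(q)\,dq}{\int_{I_0}\Phi_p(q)\,dq}
$$

is a test of degree at most $4J$.

Apply Lemma 1 with $I'=[0,2]$. It shows that $\int_{I_0}|\Phi_p|$ and $\int_{I_1}|\Phi_p|$ are within a factor $W\ge2$ of each other, where $W$ is independent of $p$ and $\log W=O(J\ell)$. Consequently:

- $T_{\rm lo}\le W$ always;
- $T_{\rm lo}>0$ if $\rho\le v$;
- $T_{\rm lo}\le-1/W$ if $\min_{[0,\Lambda]}Z\le1-\zeta/2$.

**Step 5: combining the tests.** Let $x=Z'(\Lambda)/Z(\Lambda)\in[-1,1]$, a test of degree one. Take a new $\chi$ from Lemma 2, with parameters $\varepsilon^2/2$ and $8W$, and put

$$
T=\chi(x)\,T_{\rm lo}+(1-\chi(x))\,T_{\rm hi}.
$$

Its degree is $O(\ell\log W+J+\varepsilon^{-1/3}\ell^2)=O(\varepsilon^{-1/3}\ell^3)$. If $\rho\le v$, both tests are positive, so $T>0$.

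Suppose $\rho\ge v+3\varepsilon$. If $Z(\Lambda)\le1-\zeta/2$, both tests are negative, so $T<0$. Otherwise, convexity of $\log Z$ gives

$$
x\,(\Lambda-\lambda_*)\ge\log Z(\Lambda)-\log Z(\lambda_*)\ge\zeta/2.
$$

Since $|\Lambda-\lambda_*|\le\delta/\varepsilon$, there are two cases.

- If $\lambda_*<\Lambda$, then $x\ge\varepsilon^2/2$ and $T_{\rm lo}\le-1/W$. So $T\le-\frac7{8W}+\frac1{16W}<0$.
- If $\lambda_*>\Lambda$, then $x\le-\varepsilon^2/2$ and $T_{\rm hi}\le-1/4$. So $T\le\frac18-\frac7{32}<0$.

The numerator of $T$ is therefore positive on $\{\rho\le v\}$ and negative on $\{\rho\ge v+3\varepsilon\}$.

Finally, take $\varepsilon=K(\log k)^9/k^3$ with $K=K(\delta)$ large. For all large $k$, this numerator has degree at most $k$. It then has the same average under the two priors of any $k$-ambiguous pair, so $\Gamma_k\le3\varepsilon$. The remaining values of $k$ are covered by $\Gamma_k\le1$. ∎

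## 8 Proof of Theorem 2

**(a)** Apply Lemma 3 to the exact pair of Theorem 1, with $k=\lceil1/\tau\rceil$. The instances built in that lemma have the stated additional properties.

**(b)** Regret never exceeds $1/(1-\gamma)$, so we may assume $\tau\le1/4$. Then $k\ge2$ and $1/(4\tau)\le k\le1/(2\tau)$. Below, $c_1,c_2>0$ and the $o(1)$ terms depend only on the arguments of $S_0$, and limits are taken as $S\to\infty$.

Each pair is sampled at least $k$ times with probability at least $c_1\min(1,n/S)^k\ge c_1S^{-1/2}$. These events are negatively correlated, because multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). By Chebyshev's inequality, all the sets $U_{b,a}$ have size at least $c_2\sqrt S$ with probability $1-o(1)$.

Condition on such a design. Let $\bar p_{s,a}\in\mathcal P_m$ be the law of the next block, and let $\mu_{b,a}$ be the empirical measure of $(\bar p_{s,a})_{s\in U_{b,a}}$. Each entry of $\widehat M_{b,a}$ is an average of independent indicators, and $\mathbb E\widehat M_{b,a}=M_k(\mu_{b,a})$. By Hoeffding's inequality, an entry deviates by more than $\xi$ with probability at most $2\exp(-2c_2S^{1/4})$. The same holds for the reward tensors. So with probability $1-o(1)$, all these empirical measures are feasible in (3). We work on this event.

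Regard $V^*$ as a vector indexed by blocks. By Assumption 3, $\rho(V^*;\bar p_{s,a})$ has a common value $v_{b,a}$ on block $b$. Put $\varepsilon_k=\Gamma_k+k^{-3}$. For large $S$,

$$
v_{b,a}\le\widehat\rho(V^*;\widehat M_{b,a})\le v_{b,a}+\frac{\varepsilon_k}{1-\gamma}.
$$

The first inequality holds because $\mu_{b,a}$ is feasible. The second is Lemma 4 with $u=(1-\gamma)V^*$ and $\theta=k^{-3}$.

Rounding lowers each robust reward by at most $k^{-3}$. The same argument therefore shows that $\widehat\rho(u^{\rm grid};\widehat N_{b,a})$ is within $\varepsilon_k$ of the robust reward of the block.

Hence the contraction in Step 3 of the algorithm moves $Q^*$ by at most $\varepsilon_k/(1-\gamma)$, and

$$
\|\widehat Q-Q^*\|_\infty\le\frac{\varepsilon_k}{(1-\gamma)^2}.
$$

For the greedy policy, the robust Bellman equations give

$$
V^*(s)-V^{\widehat\pi}(s)\le2\|\widehat Q-Q^*\|_\infty+\gamma\|V^*-V^{\widehat\pi}\|_\infty.
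$$

So $\mathrm{Reg}(\widehat\pi)\le2\varepsilon_k/(1-\gamma)^3$. The failure event adds $o(1)/(1-\gamma)$ to the expectation. Theorem 1 gives $\varepsilon_k\le C\tau^3\log^9(1/\tau)$, which completes the proof. ∎

## 9 Proof of Theorem 3

Both lower bounds use Lemma 3 and the following observation. Suppose $p^1(v),\dots,p^N(v)$ depend continuously on $v$ near $v_0$ and satisfy $\rho(u;p^j(v))=v$. Suppose also that the tensors $p^j(v_0)^{\otimes k}$ form a basis of the symmetric $k$-tensors. For small $\Delta>0$, the average of the tensors $p^j(v_0+\Delta)^{\otimes k}$ has positive coordinates in this basis. These coordinates sum to one, because the entries of each tensor do. This gives an exact $k$-ambiguous pair with gap $\Delta$.

**(a), lower bound.** Consider the edge of the simplex joining coordinates $i$ and $j$, where $u_i<u_j$. On it, $\rho$ is continuous, nondecreasing and, by (1), convex in $p_j$. So it is strictly increasing wherever it exceeds $u_i$.

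For $v\in(u_i,u_j)$, the odds $p_j/p_i$ at which $\rho=v$ therefore have the form

$$
t_{ij}=\vartheta\Big(\frac{v-u_i}{u_j-v}\Big)
$$

for a continuous function $\vartheta$. We have $\vartheta(r)\ge r$, because $\rho$ is at most the mean. We also have $\vartheta(r)\ge e^\delta-1$, because otherwise the point mass at $i$ would lie in the KL ball.

Take $v_0=1/2$ and $u=(0,\frac{1-r}2,1,\frac{1+r}2)$. The four vectors $e_i+t_{ij}e_j$, with $i\in\{1,2\}$ and $j\in\{3,4\}$, have determinant

$$
\pm(t_{13}t_{24}-t_{14}t_{23})=\pm\big(\vartheta(1)^2-\vartheta(1/r)\vartheta(r)\big).
$$

This is nonzero for small $r$. Normalize the four vectors to lie in $\mathcal P_4$, and apply the observation and Lemma 3 with $k=1$.

**(a), upper bound.** Fix $u$ and $v<v'$. Choose $\bar v\in(v,v')$ different from every $u_i$, and define $t_{ij}$ at level $\bar v$. Consider

$$
P(p)=\sum_{u_j>\bar v}p_j^2-\sum_{u_i<\bar v}p_i^2+\sum_{u_i<\bar v<u_j}\Big(\frac1{t_{ij}}-t_{ij}\Big)p_ip_j.
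$$

On an edge with $u_i<\bar v<u_j$, this equals $(p_j-t_{ij}p_i)(p_j+p_i/t_{ij})$. On any other edge it equals $\pm(p_i^2+p_j^2)$. In both cases it has the sign of $\rho-\bar v$. So priors supported on edges form no $2$-ambiguous pair with positive gap. The union of the edges is closed, so Lemma 4 holds for such priors with $\Gamma_2$ replaced by $0$.

Let $N=\min(S,n^2/S)$, which tends to infinity. Run Algorithm 1 with $k=2$ and $\xi=N^{-1/4}$, restricting the priors in (3) to edges. Estimate each robust reward by applying $\rho$ to the pooled empirical reward law of its block and action. This estimate is uniformly consistent, by (2) and Hoeffding's inequality.

With probability $1-o(1)$, each $|U_{b,a}|$ is at least a constant multiple of $N$. The argument of Section 8 then gives expected regret $o(1)$, uniformly over the class.

**(b)** Take $u=(1/4,1/2,3/4)$ and a positive vector $p^0\in\mathcal P_3$ with $p^0_1<e^{-\delta}$. Let $v_0=\rho(u;p^0)$. The function $g$ in (1) tends to $-\infty$ at zero, and approaches $u_1$ from above at infinity. It therefore has a maximizer $\lambda^0\in(0,\infty)$.

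For $w_i=v-u_i$, put $\psi(\lambda)=(e^{\lambda w_i}-e^{-\delta})_{i\le3}$. The equations

$$
p\cdot\psi(\lambda)=p\cdot\psi'(\lambda)=0
$$

say that the convex function $Z$ of Section 7.2 has minimum $1$ at $\lambda$. For $\lambda>0$ they imply $\rho(u;p)=v$. They hold at $(p^0,\lambda^0,v_0)$.

At this point $\psi\times\psi'\ne0$. Otherwise a strictly concave function of the form $w\mapsto1-e^{-\delta-\lambda^0w}-\alpha w$ would have three zeros. Hence $\psi\times\psi'$, normalized to sum to one, defines an analytic map $p(\lambda,u,v)$ near this point. On a small neighborhood, its entries are at least $p_\wedge=\min_ip_i^0/2$, and $\rho(u;p(\lambda,u,v))=v$.

Within this neighborhood, perturb $u$ so that the numbers $v_0-u_i$ are linearly independent over $\mathbb Q$. At $v=v_0$, the three functions $e^{\lambda w_i}$ are then algebraically independent over $\mathbb R$.

We claim that no nonzero homogeneous polynomial vanishes on the arc $y(\lambda)=\psi\times\psi'$. Suppose $P$ is one of least degree. Then $\nabla P(y)$ is not identically zero, and it is orthogonal to both $y$ and $y'$. Moreover,

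$$
y\times y'=\det(\psi,\psi',\psi'')\,\psi.
$$

This Wronskian is not identically zero, because the $\psi_i$ are linearly independent analytic functions. So $\psi$ is parallel to $\nabla P(y)$.

It follows that $\psi_1/\psi_3$ and $\psi_2/\psi_3$ lie in the field generated by $y_1/y_3$ and $y_2/y_3$. Since $P(y)=0$, that field has transcendence degree at most one. This contradicts algebraic independence and proves the claim.

Thus, for every $k$, the tensors $p(\lambda,u,v_0)^{\otimes k}$ span the symmetric $k$-tensors. Choose a basis among them, and apply the observation and Lemma 3 with $k=\lceil1/\tau\rceil$. ∎
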